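# Optimizing AP and Optimizing NDCG Are Equivalent: Optimal Conversions between Information Retrieval Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct optimization methods in learning to rank are designed for one information retrieval (IR) measure at a time. Qin, Liu and Li asked whether optimizing a different measure can serve equally well. We show that it can, once each training query is replaced by a suitably drawn and relabeled sublist. Any optimizer of normalized discounted cumulative gain (NDCG) then optimizes average precision (AP), and conversely, for every class of ranking functions and every query distribution. The conversion multiplies regret by a fixed factor, its overhead. Consequently AP, NDCG, Precision@1, reciprocal rank and expected reciprocal rank are efficiently learnable for exactly the same classes.

We determine the optimal overhead, up to constant factors, for all six conversions among AP, NDCG and Precision@1. On lists of $n$ documents, obtaining NDCG from AP costs $\Theta(\log n)$, obtaining AP from NDCG costs $\Theta(n/\log n)$, and obtaining AP from Precision@1 costs at most 4. Calling the optimizer many times adaptively does not lower these factors. We also characterize the measures that can replace every position-based measure, and show that truncation at position $k$ forces an overhead exponential in $k$.

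## 1 Introduction

Our subject is the choice of the measure that a learning to rank algorithm optimizes. SVM$^{map}$ [18] targets AP, SoftRank [16] targets NDCG, and the approximation framework of Qin, Liu and Li [13] produces a separate algorithm for each. In Section 6.5 of their report, Qin et al. leave two questions open:

(a) Which measure is the best one to optimize?

(b) Does training on the evaluation measure $M$ beat training on another measure $M'$?

They suggest that $M'$ may do as well if it "covers" $M$. The notion remains informal there, and the experiments on it are inconclusive. Three things have been missing.

First, there has been no definition of covering that yields a guarantee for a given model class. Consistency theory compares measures at the best of all possible rankers. Direct optimization matters most when the class does not contain that ranker.

Second, it has been unclear whether AP and NDCG are equally hard to optimize. The evidence suggested that they are not. NDCG has calibrated convex surrogates on scores [14], while AP has none [7].

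Third, even if one measure can replace another, nothing has told us how much accuracy the replacement must lose.

We address these points as follows.

- We say that $M'$ covers $M$ if $M$ is a constant plus a nonnegative combination of values of $M'$ on sublists. The least total weight of such a combination turns out to be the best regret factor that any black-box use of an $M'$ optimizer can guarantee (Theorems 1 and 2).

- We construct exact identities by which AP, NDCG and Precision@1 cover one another, and prove matching lower bounds (Theorem 6). This is the main result. It implies that five standard measures define the same learning problem up to polynomial factors (Corollary 7).

- We characterize the measures that cover all position-based measures (Theorem 8). We also show that truncated measures can be exponentially more expensive to obtain than untruncated ones (Theorem 9).

To our knowledge, no reduction valid for arbitrary model classes was previously known between AP and NDCG, in either direction.

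Section 2 reviews the measures and earlier work. Section 3 justifies the definition of covering, Section 4 builds the conversions, and Section 5 analyzes them. Section 6 returns to questions (a) and (b), and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Related Work

### 2.1 IR Measures

A query $q$ consists of a finite set $X$ of documents with gains $g(x)\ge 0$. Its relevant set is $R=\{x:g(x)>0\}$, and $r=|R|$. A ranking $\pi$ gives document $x$ the position $\pi(x)$. We write $\pi_S(x)$ for its position within $S\subseteq X$.

Put $D(j)=1/\log_2(1+j)$ and $Z(t)=\sum_{j\le t}D(j)$. Then $Z(t)=\Theta(t/\log(1+t))$, and $t/Z(t)$ is nondecreasing. For binary gains,

$$\mathrm{AP}=\frac1r\sum_{x\in R}\frac{\pi_R(x)}{\pi(x)},\qquad \mathrm{NDCG}=\frac1{Z(r)}\sum_{x\in R}D(\pi(x)),\qquad \text{Pre@}k=\frac1k\sum_{x\in R}\mathbf 1\{\pi(x)\le k\}.$$

NDCG@$k$ is obtained by setting $D(j)=0$ for $j>k$. Reciprocal rank (RR) is $1/\min_{x\in R}\pi(x)$. Expected reciprocal rank (ERR) [8] is the mean of RR when each document is independently declared relevant with a probability determined by its grade. Every measure is taken to be 0 when $R$ is empty.

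For graded gains, NDCG is $\sum_x g(x)D(\pi(x))$ divided by its maximum. Let $R_u=\{x:g(x)>u\}$. The numerator is $\int_0^\infty\sum_{x\in R_u}D(\pi(x))\,du$ and its maximum is $\int_0^\infty Z(|R_u|)\,du$. So graded NDCG is a convex combination of binary NDCGs, with weights that do not depend on $\pi$. It therefore suffices to treat binary gains, both for the target measure and for the optimized one.

In general statements, a *measure* is any $[0,1]$-valued function of the sequence of labels in the ranked list.

### 2.2 Choice of the Training Measure

Qin et al. relate covering to Robertson's notion of informativeness. Aslam et al. [2] compare the informativeness of measures empirically. Yilmaz and Robertson [17] observe that training on an informative measure such as AP can beat training on the evaluation measure.

The closest theoretical work is that of Pu et al. [12]. They bound the regret of a ranker under one measure by its regret under another, on the same data and relative to the Bayes optimum. Such a bound cannot hold relative to an arbitrary class, as Section 3.3 shows. We obtain one by changing the training data.

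### 2.3 Reductions and Sampled Lists

Balcan et al. [3] and Ailon and Mohri [1] reduce ranking under the area under the ROC curve (AUC) to binary classification. Krichene and Rendle [9] show that a measure computed on sampled lists of a fixed size can disagree with the full measure, and propose approximate corrections. Our sublists have random sizes and may be relabeled, which makes exact conversion possible.

Several of our tools are classical.

- Top-1 accuracy on random sublists gives moments of the rank [19].
- Choices from subsets determine the set of items above a given item, by the inversion formula of Block and Marschak [5].
- Integral representations of $1/\ln(1+j)$ belong to the theory of Bernstein functions [15]. The fact that Pre@1 covers NDCG is an easy consequence.
- Our duality argument is in the spirit of Blackwell [4].
- Our lower bounds use symmetrization in the manner of Minsky and Papert [11].

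## 3 Theoretical Justification

A ranking function $f$ scores each document separately and breaks ties by a fixed rule. Hence its ranking of a sublist is the restriction of its ranking of the whole list. We use no other property of $f$.

For a distribution $P$ on queries and a class $\mathscr F$, write $M_P(f)=\mathbb E_{q\sim P}M(f,q)$. The *regret* of $f$ is

$$\mathrm{reg}_{M,P}(f)=\sup_{f'\in\mathscr F}M_P(f')-M_P(f).$$

The distribution $P$ may be the population or the empirical distribution of a training set.

### 3.1 Covering vs. Regret

A *subquery* is a pair $(S,A)$ with $\emptyset\ne A\subseteq S\subseteq X$. It is the list $S$ with the documents of $A$ labeled relevant. We write $M'(\pi;S,A)$ for the value of $M'$ on it.

**Definition.** Let $\varphi$ be a real function on the rankings of $X$. Its *cost* $c_{M'}(\varphi)$ is the minimum of $\sum_i\lambda_i$ over all representations

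$$\varphi(\pi)=b+\sum_i\lambda_iM'(\pi;S_i,A_i)\quad\text{for all }\pi,\qquad b\in\mathbb R,\ \lambda_i\ge0. \tag{1}$$

The cost is infinite if there is no representation. The *overhead* $\Lambda_n(M\mid M')$ is the supremum of $c_{M'}(M(\cdot,q))$ over queries $q$ with at most $n$ documents. We say that $M'$ *covers* $M$ if the overhead is finite for every $n$.

Cost is subadditive and positively homogeneous, although $\varphi$ and $-\varphi$ may have different costs. Substituting one representation into another gives

$$\Lambda_n(M\mid M'')\le\Lambda_n(M\mid M')\,\Lambda_n(M'\mid M''). \tag{2}$$

**Theorem 1.** *Let $\Lambda_n(M\mid M')\le\Lambda$ with $0<\Lambda<\infty$. There is a random map from queries with at most $n$ documents to their subqueries with the following property. If it sends $P$ to $P'$, then for every class $\mathscr F$ and every ranking function $f$, inside $\mathscr F$ or not,*

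$$\mathrm{reg}_{M,P}(f)=\Lambda\cdot\mathrm{reg}_{M',P'}(f).$$

*Proof.* Fix a representation (1) of $M(\cdot,q)$ with total weight at most $\Lambda$. The measure $M'$ is constant on a one-document subquery, so we can add weight to such a subquery until the total is $\Lambda$. Map $q$ to $(S_i,A_i)$ with probability $\lambda_i/\Lambda$. Then $M_P(f)=\mathbb E\,b(q)+\Lambda M'_{P'}(f)$ for all $f$. □

### 3.2 One Call vs. Many Calls

Theorem 1 uses the optimizer once. One might hope to do better by calling it repeatedly and reweighting the data after each answer.

An *$\eta$-optimizer* of $M'$ over $\mathscr F$ receives a distribution on subqueries of the training queries. It returns a member of $\mathscr F$ whose $M'$-regret on that distribution is at most $\eta$. A *$T$-call procedure* sees the training set, makes up to $T$ adaptive calls, and outputs one of the functions it received. It may use randomness and unlimited computation.

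For a distribution $\mu$ on rankings, write $M(\mu,q)$ for the mean of $M(\pi,q)$. An *$(\varepsilon,\eta)$-witness* on $q$ is a pair of such distributions $\mu,\nu$ satisfying

$$M(\mu,q)-M(\nu,q)\ge\varepsilon,\qquad M'(\mu;S,A)-M'(\nu;S,A)\le\eta\ \text{ for all }(S,A).$$

One-document subqueries show that $\eta\ge0$.

**Theorem 2.**

*(i) For $\Lambda\geq0$, we have $c_{M'}(M(\cdot,q))>\Lambda$ if and only if $q$ has an $(\varepsilon,\eta)$-witness with $\varepsilon>\Lambda\eta$.*

*(ii) Suppose $q$ has an $(\varepsilon,\eta)$-witness, and let $0<\delta<1$ and $T\ge1$. There is a training set of $O(\delta^{-3}\log(2T/\delta))$ disjoint copies of $q$ with the following property. For every $T$-call procedure there are a class and an $(\eta+\delta)$-optimizer of $M'$ such that, with probability at least $1-\delta$, the output has $M$-regret at least $\varepsilon-\delta$ on the training set.*

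Taking $\delta$ small shows that no factor below $\Lambda_n(M\mid M')$ can be guaranteed. This remains true for any number of calls that is subexponential in the size of the training set.

### 3.3 Remarks

- The data must be changed. Suppose one ranker puts the two relevant documents at positions 1 and 13, and another puts them at 2 and 3. NDCG prefers the first and AP prefers the second. Over this class, exact optimization of either measure on the original query has positive regret under the other.

- Theorem 1 needs no complexity bound on $\mathscr F$, no gap between scores, and no large sample limit.

- Theorem 2 is a black-box statement. It does not cover procedures that inspect the optimizer, output functions outside the class, or build lists by duplicating documents or merging queries.

## 4 General Framework

A conversion is built in four steps:

- *Rewrite the target measure as a signed combination of quantities on random sublists.*
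- *If needed, convert between the discounts $1/j$ and $D(j)$.*
- *Remove negative weights by relabeling.*
- *Draw one subquery per training query and run the given optimizer.*

Fix a binary query with $n$ documents and $r\ge1$. Let $S_p$ contain each document independently with probability $p$, and let $K=|S_p\cap R|$. For $S\subseteq X$, write $\text{Pre@1}(S)$ for Pre@1 on $S$ with the original labels, and put

$$L(S)=\sum_{x\in R\cap S}\frac1{\pi_S(x)}.$$

Both quantities vanish when $S$ misses $R$. Each identity below is a finite linear combination indexed by $S$. Its *absolute weight* is the sum of the absolute values of the coefficients of the sets that meet $R$.

### 4.1 Measure Reformulation

AP is quadratic in the labels, whereas Pre@1 and $L$ are linear in them. The following identities move the quadratic part into the weight of the sublist, which does not depend on the ranking.

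**Lemma 3.** *For every ranking,*

$$\mathrm{AP}=\int_0^1\mathbb E\left[\frac1p\Big(1-\frac{K-1}{rp}\Big)\text{Pre@1}(S_p)\right]dp, \tag{3}$$

$$\mathrm{AP}=\frac{L(X)}r+\int_0^1\mathbb E\left[\frac{(r-1)p-(K-1)}{rp^2(1-p)}\,L(S_p)\right]dp, \tag{4}$$

$$\text{Pre@1}=nL(X)-\sum_{z\in X}L(X\setminus\{z\}). \tag{5}$$

*The absolute weights of (3) and (4) are at most 4 and 14 respectively, for all $n$ and $r$.*

For example, let $x,y$ be relevant and $z$ irrelevant. Then (3) reads

$$\mathrm{AP}=\tfrac7{12}+\tfrac16\text{Pre@1}(\{x,z\})+\tfrac16\text{Pre@1}(\{y,z\})+\tfrac1{12}\text{Pre@1}(\{x,y,z\}).$$

This gives the correct values $1$, $5/6$ and $7/12$ when $z$ is third, second and first.

### 4.2 Discount Conversion

Suppose a document at position $j$ is kept, and every other document is kept with probability $p$. Its new position is $J_p=1+\mathrm{Bin}(j-1,p)$.

**Lemma 4.** *There are a probability measure $\omega$ and a signed measure $\kappa$ on $(0,1]$ such that, for all $j\ge1$,*

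$$D(j)=\int\mathbb E[1/J_p]\,d\omega(p),\qquad \frac1j=\int\mathbb E[D(J_p)]\,d\kappa(p). \tag{6}$$

*The total variation of $\kappa$ is less than 3, and $|\kappa|((0,u])=O(1/\ln(1/u))$ for $0<u<1$.*

The second identity exists because $\omega$ has an atom of mass $\ln2$ at $p=1$. Since $\ln2>1/2$, the first identity can be inverted by a convergent series.

### 4.3 Removal of Negative Weights

The sum of $1/\pi_S(x)$ over all of $S$ does not depend on the ranking, and neither does the sum of $D(\pi_S(x))$. A negative weight on some documents can therefore be traded for a positive weight on the rest.

**Lemma 5.** *For every $S$ and either sign, $c_{\mathrm{AP}}(\pm L(S))\le|S|$ and $c_{\mathrm{NDCG}}(\pm L(S))=O(Z(|S|))$.*

For Pre@1 the trade is free, because flipping all labels turns $\text{Pre@1}$ into $1-\text{Pre@1}$.

### 4.4 Optimization

**Algorithm 1. Optimizing $M$ with a learner for $M'$**

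> **Input:** training queries $q_1,\dots,q_m$; a learner for $M'$.
>
> **For** $i=1$ to $m$: draw one subquery $q_i'$ of $q_i$ by the map of Theorem 1, leaving the document features unchanged.
>
> **Output:** the function that the learner returns on $q_1',\dots,q_m'$.

Independent queries from $P$ become independent queries from $P'$. Any finite-sample guarantee of the learner thus carries over, multiplied by $\Lambda$.

For the conversions built from Lemmas 3–5, a draw takes $\mathrm{poly}(n)$ arithmetic operations on reals. In each identity the coefficient of a list depends only on its size and its number of relevant documents. One draws these two counts and then a uniform list with those counts. The coefficients are computed from beta integrals and the first $n$ moments of $\omega$ and $\kappa$. The moments of $\omega$ solve the triangular system given by (6) for $j\le n$, and those of $\kappa$ are their reciprocals (Appendix A.3).

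## 5 Theoretical Analysis

### 5.1 Optimal Overheads

**Theorem 6.** *For $n\ge4$, the overheads $\Lambda_n(M\mid M')$ are as follows.*

| Target $M$ | $M'=$ Pre@1 | $M'=$ AP | $M'=$ NDCG |
|---|---|---|---|
| AP | $\Theta(1)$, at most 4 | – | $\Theta(n/\log n)$ |
| NDCG | $\Theta(1)$, at most 1 | $\Theta(\log n)$, at most $\log_2(1+n)$ | – |
| Pre@1 | – | between $(n-2)^2$ and $n^2$ | $\Theta(n^2/\log n)$ |

*Moreover:*

*(i) Every binary query that has $r\ge1$ relevant documents and an irrelevant one satisfies $0.73\,r/Z(r)\le c_{\mathrm{AP}}(\mathrm{NDCG})\le r/Z(r)$.*

*(ii) For $M=\mathrm{AP}$ and $M'=\mathrm{NDCG}$, a query with $n$ documents has a $(1/150,\ 1/Z(n-1))$-witness.*

Parts (i) and (ii) show a strong asymmetry. Optimizing AP to within $\varepsilon/\log_2(1+n)$ always suffices to optimize NDCG to within $\varepsilon$. An NDCG optimizer can be accurate to $O(\log n/n)$ on every distribution of subqueries and still leave constant AP regret, however it is used in the sense of Theorem 2.

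The lower bounds in the last row concern the best factor valid at all accuracies. We do not claim them at constant regret.

Call $\mathscr F$ *efficiently learnable under $M$* if some algorithm outputs a ranking function with expected regret at most $\varepsilon$, for every $\varepsilon>0$ and every distribution on queries with at most $n$ documents. Its time and sample size must be polynomial in $n$, $1/\varepsilon$ and the size of a document.

**Corollary 7.** *A class that is efficiently learnable under one of AP, NDCG, Pre@1, RR and ERR is efficiently learnable under all five. The same holds if the output must lie in the class.*

*Proof.* If the first relevant document is at position $j$, then $\mathbb E\,\text{Pre@1}(S_p\cup R)=(1-p)^{j-1}$. Integrating over $p$ shows that Pre@1 covers RR, and hence ERR, with overhead at most 1.

The conversion that obtains Pre@1 from AP uses only subqueries with one relevant document (Appendix A.6). On these, RR equals AP and ERR is a fixed positive multiple of AP. By Theorem 6 and (2), all overheads among the five measures are $O(n^2)$. Apply Algorithm 1. □

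### 5.2 Universal Measures

Let $B_\pi(x)$ be the set of documents ranked above $x$. Call $M$ *position-based* if every query has a function $\phi$ with

$$M(\pi,q)=\sum_{x\in X}\phi(x,B_\pi(x)).$$

This is the document-indexed form in which Qin et al. write Pre@$k$, AP and NDCG@$k$. It includes all the measures of Section 2.1.

For a measure $M'$, define the *profile* $\psi_{s,a,\xi}(J)$ as the mean of $M'$ over the binary label sequences of length $s$ that have $a\ge1$ ones and have label $\xi$ at position $J$.

**Theorem 8.** *A measure $M'$ covers every position-based measure if and only if, for every $s\ge2$, some profile of length $s$ satisfies*

$$\sum_{J=1}^s(-1)^J\binom{s-1}{J-1}\psi_{s,a,\xi}(J)\ne0. \tag{7}$$

*Each of AP, NDCG and Pre@1 covers exactly the position-based measures.*

AUC fails (7) at $s=3$, since its profiles are affine in $J$.

### 5.3 Truncated Measures

Qin et al. handle truncation with one additional approximation step. For conversions, truncation is a real obstacle.

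**Theorem 9.** *Let $M$ be Pre@$k$ or NDCG@$k$, and let $M'$ be AP, NDCG or Pre@1. Then $\Lambda_n(M\mid M')=O(n^2(2n)^k)$. For all sufficiently large $k$, a query with $2k$ documents has a $(\tfrac12k^{-3/2},\ 4^{2-k})$-witness.*

Thus an NDCG optimizer whose error is exponentially small in $k$ need not give inverse polynomial accuracy for NDCG@$k$.

## 6 Discussions

**Question (b).** Optimizing the evaluation measure is not necessary. After conversion, any of the five measures in Corollary 7 orders the members of any class exactly as the target measure does, in expectation over the draw. The choice among them affects only how accurately the optimization must be done.

**Question (a).** Judged by overhead, Pre@1 is the most useful of the three measures in Theorem 6, and AP replaces NDCG far more cheaply than NDCG replaces AP. The standing of Pre@1 may be unexpected, since on a fixed list it ignores all positions but one. On random sublists it probes every position, and its sign can be reversed for free.

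**Hardness of AP.** For a distribution of labels on one list, maximizing NDCG amounts to sorting, while maximizing AP is NP-hard [10]. This is consistent with Corollary 7. A learner for NDCG must also fit one ranking function to many overlapping lists, and our conversion moves the difficulty of AP into that overlap. In particular, a method that works well only on favorable distributions need not work well on the converted one.

**Smoothing.** Identity (3) also gives a smooth objective that needs no gap between scores. In the resulting representation of AP, replace Pre@1 on $(S,A)$ by

$$\sigma=\sum_{x\in A}e^{\alpha f(x)}\Big/\sum_{x\in S}e^{\alpha f(x)}.$$

This is the expected Pre@1 when documents are sorted by $\alpha f(x)$ plus independent standard Gumbel noise, the randomization used in [6]. By linearity, the objective equals the expected AP of that randomized ranker for every $\alpha>0$. The gradient of $\sigma$ in the scores has $\ell_1$ norm $2\alpha\sigma(1-\sigma)\le\alpha/2$. So one softmax on one sampled subquery gives an unbiased gradient of $\ell_1$ norm at most $2\alpha$, whatever the list length.

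## 7 Conclusions and Future Work

We have given the informal notion of one measure covering another an exact meaning, and shown that it governs black-box conversion between optimizers. AP, NDCG and Pre@1 cover one another with polynomial overhead, and all six overheads are determined up to constant factors.

Some questions remain.

- How do the overheads change if documents may be duplicated?
- What are the best overheads when a small additive error is allowed in (1)?
- Our results are worst-case and theoretical. How do existing optimizers behave on converted benchmark data?

## References

[1] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008.

[2] J. Aslam, E. Yilmaz, and V. Pavlu. The maximum entropy method for analyzing retrieval measures. In *SIGIR*, 2005.

[3] M.-F. Balcan, N. Bansal, A. Beygelzimer, D. Coppersmith, J. Langford, and G. Sorkin. Robust reductions from ranking to classification. *Machine Learning*, 72, 2008.

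[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[5] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

[6] S. Bruch, S. Han, M. Bendersky, and M. Najork. A stochastic treatment of learning to rank scoring functions. In *WSDM*, 2020.

[7] C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. In *NIPS*, 2012.

[8] O. Chapelle, D. Metzler, Y. Zhang, and P. Grinspan. Expected reciprocal rank for graded relevance. In *CIKM*, 2009.

[9] W. Krichene and S. Rendle. On sampled metrics for item recommendation. In *KDD*, 2020.

[10] B. Luo, W. Nie, and C.-W. Ma. How feedback granularity shapes sample thresholds for average precision. arXiv:2612.24073, 2026.

[11] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

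[12] Y. Pu, D. Lian, and E. Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.

[13] T. Qin, T.-Y. Liu, and H. Li. A general approximation framework for direct optimization of information retrieval measures. Technical report, 2008. Journal version in *Information Retrieval*, 13(4):375–397, 2010.

[14] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, 2011.

[15] R. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, 2010.

[16] M. Taylor, J. Guiver, S. Robertson, and T. Minka. SoftRank: optimizing non-smooth rank metrics. In *WSDM*, 2008.

[17] E. Yilmaz and S. Robertson. On the choice of effectiveness measures for learning to rank. *Information Retrieval*, 13(3), 2010.

[18] Y. Yue, T. Finley, F. Radlinski, and T. Joachims. A support vector method for optimizing average precision. In *SIGIR*, 2007.

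[19] C. Zheng, R. Achanta, and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *Journal of Machine Learning Research*, 19, 2018.

## A Proofs

### A.1 Proof of Theorem 2

**Part (i).** Take means in (1) under $\mu$ and $\nu$ and subtract. This gives $\varepsilon\le\eta\sum_i\lambda_i$, which proves the "if" direction.

Conversely, the functions of cost at most $\Lambda$ form a closed convex set, the sum of a polytope and the line of constants. If $M(\cdot,q)$ lies outside this set, a linear functional separates it strictly. The functional is bounded above on the constants, so it vanishes on them. After positive scaling it is therefore a difference $\mu-\nu$ of two distributions. The separation says that

$$M(\mu,q)-M(\nu,q)>\Lambda\max_{S,A}\big(M'(\mu;S,A)-M'(\nu;S,A)\big).$$

**Part (ii).** Let $N_0=\lceil2\delta^{-2}\ln(2T/\delta)\rceil$, and take $N=\lceil4N_0/\delta\rceil$ copies of $q$. A ranking function is identified with an $N$-tuple of rankings. Write $M_N(f)$ for its mean measure, and define

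$$\mathscr F_0=\{f:M_N(f)\le M(\nu,q)+\delta/2\},\qquad\mathscr F=\mathscr F_0\cup\{f^*\},$$

where the coordinates of $f^*$ are drawn independently from $\mu$. The optimizer returns a fixed maximizer over $\mathscr F_0$ whenever that answer is $(\eta+\delta)$-optimal in $\mathscr F$. Otherwise it returns $f^*$.

Fix a call that does not depend on $f^*$. Its objective is $h(f)=\sum_ih_i(f_i)$. Here $0\le h_i\le w_i$, where $w_i$ is the probability that the call gives to copy $i$. Let $H$ consist of the $N_0$ copies of largest weight, so that $\sum_{i\notin H}w_i^2\le1/N_0$.

Let $f^\circ$ maximize $h_i$ for $i\in H$ and have independent $\nu$-distributed coordinates elsewhere. Then $\mathbb EM_N(f^\circ)\le M(\nu,q)+\delta/4$. Hoeffding's inequality gives $\Pr(f^\circ\notin\mathscr F_0)\le e^{-N\delta^2/8}\le\delta/2$. Since $0\le h\le1$,

$$\max_{\mathscr F_0}h\ge\mathbb Eh(f^\circ)-\delta/2.$$

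Now apply Hoeffding's inequality to $\sum_{i\notin H}h_i(f_i^*)$. Except with probability $e^{-N_0\delta^2/2}\le\delta/(2T)$,

$$h(f^*)\le\sum_{i\in H}\max h_i+\sum_{i\notin H}\mathbb E_\mu h_i+\frac\delta2\le\mathbb Eh(f^\circ)+\eta+\frac\delta2\le\max_{\mathscr F_0}h+\eta+\delta.$$

The middle inequality uses the witness. In this event the call is answered from $\mathscr F_0$.

Fix the random choices of the procedure, and consider the calls it makes when every answer is the fixed maximizer over $\mathscr F_0$. These calls do not depend on $f^*$. By a union bound, the actual run makes these calls and receives these answers with probability at least $1-\delta/2$.

Also $M_N(f^*)\ge M(\mu,q)-\delta/2$, except with probability $e^{-N\delta^2/2}\le\delta/2$. When both events hold, the output lies in $\mathscr F_0$ and has regret at least $\varepsilon-\delta$. Averaging over $f^*$ yields one fixed class. □

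### A.2 Proof of Lemma 3

Conditioning on $x\in S_p$ gives, for any function $h$,

$$\mathbb E\sum_{x\in R\cap S_p}h(x,S_p)=p\sum_{x\in R}\mathbb E\,h(x,S_p\cup\{x\}). \tag{8}$$

For $x\in R$, let $J_x$ be its position in $S_p\cup\{x\}$, and let $K_x=|S_p\cap R\setminus\{x\}|$.

**Identity (3).** By (8), the integrand equals

$$\sum_{x\in R}\mathbb E\Big[\Big(1-\frac{K_x}{rp}\Big)\mathbf 1\{J_x=1\}\Big].$$

The event $J_x=1$ has probability $(1-p)^{\pi(x)-1}$. Given this event, $K_x\sim\mathrm{Bin}(r-\pi_R(x),p)$, so the first factor has conditional mean $\pi_R(x)/r$. Integrating over $p$ gives AP.

For the weight, put $\lambda=rp$. The absolute weight is at most

$$\int_0^r\mathbb E\Big[\mathbf 1\{K\ge1\}\Big|1-\frac{K-1}\lambda\Big|\Big]\frac{d\lambda}\lambda.$$

For $\lambda\le1$, use $\Pr(K\ge1)\le\lambda$ and $\mathbb E(K-1)_+\le\mathbb E\binom K2\le\lambda^2/2$. This range contributes at most $3/2$.

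For $\lambda\ge1$, use $\mathbb E|\lambda-K+1|\le\sqrt{\operatorname{Var}K+1}\le\sqrt{\lambda+1}$. This range contributes at most

$$\int_1^\infty\frac{\sqrt{\lambda+1}}{\lambda^2}\,d\lambda=\sqrt2+\ln(1+\sqrt2)<2.3.$$

**Identity (4).** Put $w(t)=((r-1)p-t)/(p(1-p))$, so that

$$w(K_x)=\sum_{y\in R\setminus\{x\}}\frac{p-\mathbf 1\{y\in S_p\}}{p(1-p)}.$$

It follows that

$$\mathbb E\frac{w(K_x)}{J_x}=\sum_{y\in R\setminus\{x\}}\Big(\mathbb E[1/J_x\mid y\notin S_p]-\mathbb E[1/J_x\mid y\in S_p]\Big).$$

A document $y$ below $x$ contributes zero. Suppose $y$ is above $x$, and let $j=\pi(x)$. Then $y$ contributes $\mathbb E[1/(1+B)-1/(2+B)]$ with $B\sim\mathrm{Bin}(j-2,p)$. When $p$ is uniform, $B$ is uniform on $\{0,\dots,j-2\}$. The integral of this contribution thus telescopes to $(1-1/j)/(j-1)=1/j$. Hence

$$\frac1{\pi(x)}+\int_0^1\mathbb E\frac{w(K_x)}{J_x}\,dp=\frac{\pi_R(x)}{\pi(x)}.$$

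Averaging over $x\in R$ and applying (8) gives (4).

For the weight, now let $B\sim\mathrm{Bin}(r-1,p)$. Since $\Pr(K=t+1)=rp\Pr(B=t)/(t+1)$, the absolute weight is at most

$$\frac1r+\int_0^1\mathbb E\frac{|w(B)|}{B+1}\,dp.$$

We have $\mathbb Ew(B)^2\le r/(p(1-p))$ and

$$\mathbb E\frac1{(B+1)^2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac2{(rp)^2}.$$

By Cauchy–Schwarz, the integrand is at most $\sqrt{r/(p(1-p))}\,\min\{1,\sqrt2/(rp)\}$. The range $p\le1/2$ contributes at most $\sqrt2\int_0^\infty\lambda^{-1/2}\min\{1,\sqrt2/\lambda\}\,d\lambda<7$. The range $p\ge1/2$ contributes at most $\int_{1/2}^14(1-p)^{-1/2}dp<6$. The total is below 14.

**Identity (5).** Let $x$ be at position $j$. Separating the documents above and below $x$ gives

$$\sum_{z\ne x}\frac1{\pi_{X\setminus\{z\}}(x)}=\mathbf 1\{j>1\}+\frac{n-j}j=\frac nj-\mathbf 1\{j=1\}.$$

Sum over $x\in R$. □

### A.3 Proof of Lemma 4

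Since $\int_0^1(1+j)^a\,da=j/\ln(1+j)$,

$$\frac1{\ln(1+j)}=\frac1j+\int_0^1\frac{(1+j)^a-1}j\,da.$$

For $0<a<1$, the standard formula $y^a=\frac a{\Gamma(1-a)}\int_0^\infty(1-e^{-ty})t^{-1-a}dt$ gives

$$\frac{(1+j)^a-1}j=\frac a{\Gamma(1-a)}\int_0^\infty\frac{1-e^{-tj}}j\,e^{-t}t^{-1-a}\,dt.$$

With $p=1-e^{-t}$, we have $(1-e^{-tj})/j=p\,\mathbb E[1/J_p]$. So there is a nonnegative measure $\gamma$ on $(0,1)$, independent of $j$, such that

$$\frac1{\ln(1+j)}=\frac1j+\int\mathbb E[1/J_p]\,d\gamma(p). \tag{9}$$

Taking $j=1$ shows that $\gamma$ has mass $\rho=1/\ln2-1<1$. The first identity in (6) holds with $\omega=(\ln2)(\delta_1+\gamma)$, where $\delta_1$ is the point mass at 1.

Let $*$ denote multiplicative convolution, and set

$$\kappa=\frac1{\ln2}\sum_{l\ge0}(-1)^l\gamma^{*l}.$$

The series converges in total variation, with norm at most $1/(2\ln2-1)<3$, and $\kappa*\omega=\delta_1$. In particular, the moments of $\kappa$ and $\omega$ are reciprocal. Sampling at rate $p$ and then at rate $p'$ is sampling at rate $pp'$. Therefore

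$$\int\mathbb E[D(J_p)]\,d\kappa(p)=\iint\mathbb E[1/J_{pp'}]\,d\omega(p')\,d\kappa(p)=\frac1j.$$

For the tail bound, take $j=\lfloor1/u\rfloor+1$ in (9). For $p\le u$, Jensen's inequality gives $\mathbb E[1/J_p]\ge1/2$. Thus $\gamma((0,u])\le2/\ln(1/u)$. A product of $l$ numbers can be at most $u$ only if one of them is at most $u^{1/l}$. Hence

$$\gamma^{*l}((0,u])\le l\rho^{l-1}\gamma((0,u^{1/l}])\le\frac{2l^2\rho^{l-1}}{\ln(1/u)}.$$

Sum over $l\ge1$. □

### A.4 Proof of Lemma 5

Let $s=|S|\ge2$, since otherwise $L(S)$ is constant. We have $1/\pi_S(x)=\mathrm{AP}(\pi;S,\{x\})$, and the sum of these terms over $S$ is constant. This gives

$$c_{\mathrm{AP}}(L(S))\le|S\cap R|,\qquad c_{\mathrm{AP}}(-L(S))\le|S\setminus R|. \tag{10}$$

For $U\subseteq X$, put $G(U)=\sum_{x\in R\cap U}D(\pi_U(x))$. Then

$$G(U)=Z(|U\cap R|)\,\mathrm{NDCG}(\pi;U,U\cap R)=Z(|U|)-Z(|U\setminus R|)\,\mathrm{NDCG}(\pi;U,U\setminus R).$$

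So $c_{\mathrm{NDCG}}(\pm G(U))\le Z(|U|)$.

Let $U_p$ be a sample of $S$ at rate $p$. By (6) and (8), $L(S)=\int p^{-1}\mathbb EG(U_p)\,d\kappa(p)$. Hence

$$c_{\mathrm{NDCG}}(\pm L(S))\le\int p^{-1}\,\mathbb EZ(|U_p|)\,d|\kappa|(p).$$

The integrand is at most $s$, because $Z(t)\le t$. By the tail bound, the range $p\le s^{-1/2}$ contributes $O(s/\log s)$.

For larger $p$, use $Z(t)\le a+tD(a)$ with $a=\lceil s^{1/4}\rceil$. The integrand is then at most $a\sqrt s+sD(a)=O(s/\log s)$, and $|\kappa|$ has mass less than 3. □

### A.5 Symmetrization

For $1\le i\le s$, define

$$t_{s,i}(J)=\binom{s-J}{i-1}\Big/\binom{s-1}{i-1}.$$

This is the probability that the document at position $J$ of $s$ precedes $i-1$ others chosen uniformly. It is a polynomial in $J$ of degree exactly $i-1$. Hence $t_{s,1},\dots,t_{s,s}$ form a basis of the functions on $\{1,\dots,s\}$, with $t_{s,1}=1$ and $t_{s,s}=\mathbf 1\{J=1\}$.

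Fix $x\in X$ with $|X|=n$. The *symmetrization* of a function on rankings is its mean over the rankings with $\pi(x)=j$, viewed as a function of $j$.

If $x\notin S$, the symmetrization of $M'(\cdot;S,A)$ is constant. Otherwise put $s=|S|$, $a=|A|$ and $\xi=\mathbf 1\{x\in A\}$. Then

$$\psi_{s,a,\xi}=\sum_{i\le s}\beta_it_{s,i}\quad\Longrightarrow\quad\text{the symmetrization of }M'(\cdot;S,A)\text{ is }\sum_{i\le s}\beta_it_{n,i}. \tag{11}$$

To see this, note that given $\pi(x)$ and $\pi_S(x)$, the other documents of $S$ are in uniform order. The symmetrization is therefore the mean of $\psi_{s,a,\xi}(\pi_S(x))$. Those documents occupy a uniform set of the other positions, and a uniform subset of a uniform subset is uniform. So the mean of $t_{s,i}(\pi_S(x))$ is $t_{n,i}(j)$.

We now compute the profiles. Let $\theta_1=(a-\xi)/(s-1)$. For $s\ge3$, let $\theta_2$ be the probability that two given positions other than $J$ both have label one.

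**Pre@1.** The profile is $\theta_1+(\xi-\theta_1)t_{s,s}$.

**NDCG.** The profile is a constant plus $\alpha_0D(J)$, where $\alpha_0=(\xi-\theta_1)/Z(a)$. Since $t/Z(t)$ is nondecreasing,

$$\alpha_0\ge0\ \text{ if }\xi=1,\qquad -1/Z(s-1)\le\alpha_0\le0\ \text{ if }\xi=0. \tag{12}$$

**AP, for $s\ge3$.** Summing the expected contribution of each position gives

$$a\psi(J)=\xi\,\frac{1+(J-1)\theta_1}J+\sum_{j<J}\frac{\theta_1+(j-1)\theta_2}j+\sum_{j>J}\frac{\theta_1+(j-2)\theta_2+\xi\theta_1}j.$$

Let $H_J=\sum_{j\le J}1/j$. The profile is a constant plus $\alpha_1/J+\alpha_2(-H_J)$, where

$$a\alpha_1=\xi(1-\theta_1)-\theta_1+\theta_2,\qquad a\alpha_2=\xi\theta_1-\theta_2.$$

The numbers $1-2\theta_1+\theta_2$, $\theta_1-\theta_2$ and $\theta_2$ are probabilities. Hence

$$\alpha_1,\alpha_2\ge0\ \text{ if }\xi=1,\qquad \alpha_1,\alpha_2\le0\ \text{ and }\ \alpha_1+\alpha_2=-\frac1{s-1}\ \text{ if }\xi=0. \tag{13}$$

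### A.6 Proof of Theorem 6

**Upper bounds.**

*AP from Pre@1.* Use (3), flipping the labels of each list whose coefficient is negative. The cost is at most 4.

*AP from NDCG.* By (4) and Lemma 5, the cost is $O(Z(n))$.

*NDCG from AP.* By (6),

$$\mathrm{NDCG}=\frac1{Z(r)}\sum_{x\in R}\int\mathbb E\,\mathrm{AP}(\pi;S_p\cup\{x\},\{x\})\,d\omega(p).$$

The total weight is $r/Z(r)\le\log_2(1+r)$.

*NDCG from Pre@1.* Let $V$ be the product of a draw from $\omega$ and an independent uniform variable on $(0,1)$. Since $\mathbb E[1/J_p]=\int_0^1(1-pu)^{j-1}du$, we have $D(j)=\mathbb E(1-V)^{j-1}$. By (8),

$$Z(r)\,\mathrm{NDCG}=\mathbb E[V^{-1}\text{Pre@1}(S_V)].$$

The coefficients are nonnegative. Evaluating at a perfect ranking shows that those of the lists meeting $R$ sum to $Z(r)$. The cost is at most 1.

*Pre@1 from AP or NDCG.* By (5) and (10), the cost from AP is at most $nr+n(n-r)=n^2$. Only subqueries with one relevant document are used. By (5) and Lemma 5, the cost from NDCG is $O(nZ(n))$.

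**Lower bounds.** Put $d=1-D(2)$, so that $0.369<d<0.37$.

*From Pre@1.* A function of cost $c$ varies by at most $c$. On two documents, one of them relevant, AP varies by $1/2$ and NDCG by $d$.

*NDCG from AP.* Fix an irrelevant document $z$. Under $\mu$, a uniformly chosen $x\in R$ is first, $z$ is second, and the rest follow in a fixed order. Under $\nu$, the first two documents are exchanged. The gap in NDCG is $d/Z(r)$.

On a subquery $(S,A)$, the exchange favors $\mu$ only if $x\in A$ and $z\in S\setminus A$. In that case AP differs by $1/(2|A|)$. Since $\Pr(x\in A)\le|A|/r$, we have a $(d/Z(r),\,1/(2r))$-witness. The cost is at least $2dr/Z(r)$, which completes (i). Taking $r=n-1$ gives $\Omega(\log n)$.

*AP from NDCG.* Let $R=\{x\}$. Under $\mu$, document $x$ is first with probability $0.26$ and third with probability $0.74$. Under $\nu$ it is second. The other documents are in uniform order. The gap in AP is $0.26+0.74/3-1/2=1/150$.

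Consider $S\ni x$ with $s\ge2$. Let $u=(s-1)/(n-1)$, and let $u_2\le u$ be the probability that two given positions not held by $x$ are both held by documents of $S$. Then

$$\mathbb E_\nu D(\pi_S(x))=1-ud,\qquad \mathbb E_\mu D(\pi_S(x))=1-0.74\,\big[2(u-u_2)d+u_2/2\big].$$

Since $1/2\le2d\le1$, the bracket lies in $[u/2,u]$. Since $d<0.37$, the mean under $\mu$ minus the mean under $\nu$ lies in $[-u,0]$. By (12), every subquery satisfies

$$\mathrm{NDCG}(\mu;S,A)-\mathrm{NDCG}(\nu;S,A)\le\frac{s-1}{(n-1)Z(s-1)}\le\frac1{Z(n-1)}.$$

This proves (ii), and the overhead is at least $Z(n-1)/150$.

*Pre@1 from AP or NDCG.* Again let $R=\{x\}$, so that the target is $t_{n,n}(\pi(x))$. Expand functions of $j$ in the basis $t_{n,i}$. Let $\ell$ be the coefficient of $t_{n,n}$ minus the coefficient of $t_{n,n-1}$. This linear functional is 1 on the target and 0 on constants. By (11), it is 0 on every symmetrized subquery with $s\le n-2$.

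It remains to consider $s\ge n-1$. Conditioning on the size of the sample gives

$$(1-p)^{J-1}=\sum_{i\le s}\binom{s-1}{i-1}p^{i-1}(1-p)^{s-i}\,t_{s,i}(J).$$

We obtain the coefficients $\beta_i$, for $2\le i\le s$, of three functions.

- For $1/J=\int_0^1(1-p)^{J-1}dp$, they are $\beta_i=1/s$.
- For $-H_J=\int_0^1((1-p)^J-1)p^{-1}dp$, they are $\beta_i=1/(i-1)-1/s$.
- By (6), $D(J)$ is the mean reciprocal position of $x$ in a uniform sublist containing $x$, of some random size $s'\le s$. The first case gives $\beta_i=\mathbb E[\mathbf 1\{s'\ge i\}/s']$.

In each case the coefficients are nonnegative, nonincreasing, and at most $1/(i-1)$. So $\ell$ takes a value in $[-1/(n-2),0]$ on the symmetrization of each of the three functions.

By (13), $\ell$ is at most $1/(n-2)^2$ on every symmetrized AP subquery. By (12), it is at most $1/((n-2)Z(n-2))$ on every symmetrized NDCG subquery. Symmetrize (1) and apply $\ell$. The costs are at least $(n-2)^2$ and $(n-2)Z(n-2)$ respectively. □

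### A.7 Proof of Theorem 8

The sum in (7) is a finite difference of order $s-1$. It is nonzero exactly when the profile has $\beta_s\ne0$.

Suppose (7) fails at some length $s$, and take $n=s$. By (11), every symmetrized subquery lies in the span of $t_{s,1},\dots,t_{s,s-1}$. Pre@1 with one relevant document symmetrizes to $t_{s,s}$, so it is not covered.

Suppose now that (7) holds at every length. We show by induction on $s=|S|$ that $\pm\mathbf 1\{\pi_S(x)=1\}$ has finite cost. The case $s=1$ is trivial. For $s\ge2$, take a profile $\psi=\psi_{s,a,\xi}$ with $\beta_s\ne0$.

The function $\psi(\pi_S(x))$ is the mean of $M'(\pi;S,A)$ over the sets $A$ with $|A|=a$ and $\mathbf 1\{x\in A\}=\xi$. It therefore has finite cost. So does its negative, because $\sum_{y\in S}\psi(\pi_S(y))$ is constant.

For $i<s$, the function $t_{s,i}(\pi_S(x))$ is a mean of first-place indicators on shorter lists. By induction it has finite cost with either sign. Solving $\psi=\sum_i\beta_it_{s,i}$ for $t_{s,s}$ completes the induction.

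For $U\subseteq X\setminus\{x\}$, we have $B_\pi(x)\subseteq U$ exactly when $x$ is first in $X\setminus U$. Möbius inversion gives

$$\mathbf 1\{B_\pi(x)=B\}=\sum_{U\subseteq B}(-1)^{|B\setminus U|}\,\mathbf 1\{\pi_{X\setminus U}(x)=1\}. \tag{14}$$

Thus every position-based measure has finite cost.

By (14), Pre@1 covers all position-based measures. By Theorem 6 and (2), so do AP and NDCG. They cover nothing else, because constants and the values of these measures on subqueries are position-based, and linear combinations preserve that form. □

### A.8 Proof of Theorem 9

**Upper bound.** Both measures are combinations of indicators $\mathbf 1\{B_\pi(x)=B\}$ with $|B|<k$. There are at most $n^k$ of these, and their coefficients lie in $[0,1]$. By (14), the cost from Pre@1 is at most $(2n)^k$. Apply Theorem 6 and (2).

**Witness.** Let $n=2k$ and $R=\{x\}$. Give position $j$ the mass $4^{1-k}\binom{2k-1}{j-1}$. The masses of each parity sum to one. Under $\mu$, place $x$ according to the masses with $j\equiv k\pmod2$. Under $\nu$, use the other parity. The remaining documents are in uniform order.

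Up to sign, $\mu-\nu$ is $4^{1-k}$ times a finite difference of order $n-1$. It annihilates $t_{n,i}$ for $i<n$, and has absolute value $4^{1-k}$ on $t_{n,n}$. By (11) and the profile of Pre@1, the means of Pre@1 differ by at most $4^{1-k}$ on every subquery. By the first column of Theorem 6, those of AP and NDCG differ by at most $4^{2-k}$.

For $i\le k$, Pascal's rule gives

$$\sum_{j\le i}(-1)^{k-j}\binom{2k-1}{j-1}=(-1)^{k-i}\binom{2k-2}{i-1}.$$

Put $b_k=4^{1-k}\binom{2k-2}{k-1}$, which is at least $1/(2\sqrt k)$. The gap in Pre@$k$ is $b_k/k\ge\frac12k^{-3/2}$.

By summation by parts, the gap in NDCG@$k$ is

$$D(k)\,b_k+4^{1-k}\sum_{i<k}(-1)^{k-i}\big(D(i)-D(i+1)\big)\binom{2k-2}{i-1}.$$

The terms with $i\ge k/2$ have total absolute value at most $(D(\lceil k/2\rceil)-D(k))\,b_k=O(b_k/\log^2k)$. The others have total absolute value at most $4^{1-k}\binom{2k-2}{\lceil k/2\rceil}$, which is exponentially small in $k$. The gap is therefore $(1+o(1))D(k)b_k$, which exceeds $\frac12k^{-3/2}$ for large $k$. □
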